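# Balanced passing orders attain the capacity of a metro junction with two branches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the frequencies that a metro junction can carry when the order of the trains is free. The setting is the deterministic block model of a central part and two branches, with arbitrary travel and separation times, interchangeable trains, and no extra time for moving the points. For a merge or a divergence, we prove that every pair of branch frequencies attained by some passing order, possibly aperiodic or adaptive, is attained by a balanced (Sturmian) order. The capacity region is convex. At rational shares, its boundary is computed exactly by a recursion that follows Euclid's algorithm. The proof rests on a minimization theorem for a class of Max-plus matrix products of arbitrary dimension. For the closed line, we obtain necessary conditions and sufficient conditions on frequencies and fleet size. They differ by a number of trains bounded independently of the line and of the shares.

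## I. Introduction and literature review

On a metro line with a junction, the operator chooses the order in which trains use the two branches. Strict alternation gives both branches the same service, so the more constrained branch limits the whole line. With unequal service, infinitely many orders realize the same shares. The capacity of the junction is the best performance over all of them.

Schanzenbächer, Farhi, Christoforou, Leurent and Gabriel [1] extended the Max-plus model of [2] to a line with a junction and described its traffic phases under alternation. Later work added passenger demand [3] and feedback control through temporary changes of the order [4]. The stationary regime in these works is still alternation. Fixing the order makes the dynamics Max-plus linear, but leaves open which order is best and what it achieves.

Balanced sequences are known to be optimal in two related settings.

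The first is admission and routing in queues, studied by Hajek [5], by Altman, Gaujal and Hordijk [6] through multimodularity, and by Gaujal and Hyon [7] for deterministic queues in tandem. There, the arrival times do not depend on the routing. At a junction, blocking makes the passage times depend on the order.

The second, which is closest to our question, concerns two cyclic processes sharing a resource [8], [9] and heaps with two pieces [10], [11]. A junction differs in that each of its three tracks holds many trains. Each track can therefore link passages that are arbitrarily far apart, and the central track constrains the sum of the two flows.

We prove three results.

* Balanced sequences minimize the growth rate in a class of Max-plus systems of arbitrary dimension (Theorem 1).
* In the model of [1], balanced orders attain the whole capacity region of a merge or a divergence. At rational shares, the capacity is computed exactly (Theorem 2).
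* On the closed line, these regions and two counting inequalities per part describe the attainable frequencies, up to a bounded margin in the train counts (Theorem 3 and Corollary 1).

The proof uses two classical tools, Lindley's recursion and induction on run lengths. The new ingredient is a class of systems that contains every junction and is preserved by this induction.

## II. Review on cycle means and balanced sequences

Max-plus algebra uses the operations $\max$ and $+$. A square matrix with finite entries has a unique Max-plus eigenvalue, equal to the maximum mean weight of a cycle of its graph [12].

An integer sequence $(r_k)_{k\in\mathbb Z}$ is *balanced with mean* $\mu$ if, for some $\gamma$,
$$r_k=\lfloor (k+1)\mu+\gamma\rfloor-\lfloor k\mu+\gamma\rfloor\quad\text{for all }k,$$
or if the same holds with ceilings. Such sequences are also called mechanical, and Sturmian when $\mu\in(0,1)$ is irrational. We use the following standard facts [13, Ch. 2].

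* For rational $\mu$, the balanced sequence is periodic and unique up to a shift.
* Adding an integer constant, or replacing $r$ by $1-r$, preserves balance.
* A sequence in $\{0,1\}$ with mean $\mu\in(0,1)$ is balanced if and only if its *gap sequence* is balanced. The gap sequence lists the numbers of zeros between consecutive ones, and has mean $1/\mu-1$.
* In that case, if $k(i)$ is the position of the $i$th one, all the numbers $k(i)-i/\mu$ lie in an interval of length 1.

A word on two letters is balanced if the indicator sequence of either letter is. For a finite word $X$, we write $|X|$ for its length, $|X|_u$ for the number of letters $u$, and $X^R$ for its reversal.

## III. Train dynamics with arbitrary passing orders

We use the following notations.

| Symbol | Meaning |
|---|---|
| $u$ | part of the line: $0$ for the central part, $1$ and $2$ for the branches |
| $n_u$ | number of segments of part $u$; segment $j$ joins nodes $j-1$ and $j$ |
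| $t_{u,j},\ s_{u,j}$ | minimum travel and separation times, both positive |
| $T_u,\ S_u$ | $\sum_j t_{u,j}$ and $\sum_j s_{u,j}$ |
| $\omega_{u,j},\ \bar\omega_u$ | $t_{u,j}+s_{u,j}$ and $\max_j\omega_{u,j}$ |
| $d_{u,j}(i)$ | departure time from node $j$ of the $i$th train using part $u$, $i\in\mathbb Z$ |

### A. Train dynamics out of the junction

With trains numbered separately on each part, the constraints of [1] read
$$d_{u,j}(i)\ge d_{u,j-1}(i)+t_{u,j},\qquad d_{u,j-1}(i+1)\ge d_{u,j}(i)+s_{u,j}.\tag{1}$$
Trains may be held, so neither inequality has to be tight.

Fix a part and one of its ends. List its values $\omega_1,\omega_2,\dots$ starting from that end. To each $j$ such that $\omega_j=\max_{i\le j}\omega_i$, associate the pair
$$(\omega,\rho)=\Big(\omega_j,\ \sum_{i\le j}(\omega_j-\omega_i)\Big).$$
Let $\varphi(k)$ be the maximum of $k\omega-\rho$ over these pairs. This function is convex, with $\varphi(0)=0$ and $\varphi(1)=\omega_1$.

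**Lemma 1.** *In a solution of (1), two departures from the same end whose indices differ by $k\ge0$ are at least $\varphi(k)$ apart. Conversely, suppose that prescribed times at the two ends have this property and satisfy, for all $i$ and all $k\ge0$,*
$$d_{u,n_u}(i+k)-d_{u,0}(i)\ge T_u+k\bar\omega_u,\qquad d_{u,0}(i+n_u+k)-d_{u,n_u}(i)\ge S_u+k\bar\omega_u.\tag{2}$$
*Then they extend to a solution of (1) on part $u$.*

*Proof.* View (1) as a weighted graph on the pairs (node, index). Each backward arc raises the index by one.

A walk that returns to its starting end crosses segment $j$ some number $k_j$ of times in each direction. It has weight $\sum k_j\omega_j$ and raises the index by $k=\sum k_j$. Choose a visited segment with largest $\omega_j$. All nearer segments are visited, so the weight is at most $k\omega-\rho$ for the associated pair.

Conversely, take the pair associated with $j$. If $k\ge j$, the walk that reaches segment $j$ and repeats it has weight $k\omega-\rho$. If $k<j$, the walk that turns after segment $k$ has at least that weight. Hence the largest weight of a return walk is $\varphi(k)$, which proves the first claim.

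A walk from one end to the other has weight at most the corresponding right side of (2). Thus the prescribed times respect every walk between ends. Define each inner departure time as the supremum, over walks reaching it from an end, of starting time plus weight. These values are finite and satisfy (1). ∎

### B. Train dynamics on the divergence and on the merge

The divergence is the common node $(0,n_0)=(1,0)=(2,0)$. The merge is the common node $(0,0)=(1,n_1)=(2,n_2)$.

A *timetable* is a solution of (1) such that, at each of these nodes, the departure times of part 0 are the disjoint union of those of parts 1 and 2. The total number $m$ of trains is then constant. The frequencies, when they exist, are $f_u=\lim_{i\to+\infty} i/d_{u,0}(i)$, and $f_0=f_1+f_2$.

Now fix one of the two nodes. Let $\varphi_0,\varphi_1,\varphi_2$ be the functions of the three parts seen from it. A *schedule* consists of passage times $\tau_k$ and a *passing order* $w_k\in\{1,2\}$ such that, for $k<l$,
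$$\begin{aligned}\tau_l-\tau_k&\ge\varphi_0(l-k),\\ \tau_l-\tau_k&\ge\varphi_u(|w_{k+1}\cdots w_l|_u)\quad\text{if }w_k=w_l=u.\end{aligned}\tag{3}$$
Every timetable induces a schedule at each node. By the proof of Lemma 1, (3) is exactly what the three tracks impose when trains are freely supplied and removed at their far ends.

## IV. Max-plus algebra modeling

### A. Modes of a junction

Put $g=\varphi_0(1)$. On each branch, delete the pairs with $\omega\le g$ and add the pair $(g,0)$. This does not change the set of schedules, because consecutive passages are at least $g$ apart.

Each pair now defines a *mode* $a$, with letter weights $\ell_a$ and a cost $\sigma_a\ge0$.

| Pair $(\omega,\rho)$ of | $\ell_a(1)$ | $\ell_a(2)$ | $\sigma_a$ |
|---|---|---|---|
| part 0 | $\omega$ | $\omega$ | $\rho+g-\omega$ |
| part 1 | $\omega$ | $0$ | $\rho+\omega-g$ |
| part 2 | $0$ | $\omega$ | $\rho+\omega-g$ |

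Extend $\ell_a$ additively to words. Let $G(X)$ be the maximum of $\sum_i(\ell_{a_i}(X_i)-\sigma_{a_i})$ over all factorizations $X=X_1X_2\cdots$ and all choices of modes. For the empty word, $G=0$. A *potential* for an order $w$ is a sequence $\theta$ such that
$$\theta_l-\theta_k\ge G(w_{k+1}\cdots w_l)\qquad(k\le l).$$

**Lemma 2.** *For a given order, every schedule yields a potential and every potential yields a schedule, in both cases with $\theta_{k-1}\le\tau_k\le\theta_k-g$.*

*Proof.* Given $\tau$, put $\theta_l=\sup_{k\le l}\{\tau_k+\varphi_0(l+1-k)\}$. By (3), $\tau_l+g\le\theta_l\le\tau_{l+1}$. It suffices to check the potential inequality for one mode at a time.

Convexity gives $\theta_l-\theta_k\ge\varphi_0(l-k+1)-g$, which covers the central modes. If $w_{k+1}\cdots w_l$ contains $n\ge1$ letters $u$, then
$$\theta_l-\theta_k\ge\tau_l-\tau_{k+1}+g\ge\varphi_u(n-1)+g.$$
This covers the modes of branch $u$, the case $n=0$ being trivial.

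Given $\theta$, put, with $u=w_l$,
$$\tau_l=\sup\{\theta_{k-1}+\varphi_u(|w_{k+1}\cdots w_l|_u):\ k\le l,\ w_k=u\}.$$
The term $k=l$ gives $\tau_l\ge\theta_{l-1}$, and the modes of branch $u$ give $\tau_l\le\theta_l-g$. The branch constraints in (3) follow from the superadditivity of $\varphi_u$. Finally, $\tau_l-\tau_k\ge\theta_{l-1}-\theta_k+g\ge\varphi_0(l-k)$ for $k<l$. ∎

### B. Admissible systems

The induction requires a larger class. A *system* is a finite set of modes, each carrying four real numbers $x_a,y_a,p_a,z_a$. Its switching weights are
$$K(a,a)=0,\qquad K(a,b)=p_a+p_b+\max(z_a,z_b)\quad(a\ne b).$$
The system is *admissible* if, for all modes $a,b$:

* **(A1)** $2(p_b+z_b)\le z_a$.
* **(A2)** If $x_a\ge x_b$ and $y_a\le y_b$, then $z_a\ge z_b$.
* **(A3)** If $z_a>z_b$ and $y_a\ge y_b$, then $x_b+2p_b+z_a\le x_a$.

Let $r$ be a periodic sequence of nonnegative integers. Its step weights are $e_k(a)=x_a+r_ky_a$. A *chain* is a periodic sequence $(a_k)$ of modes. Its value is the mean of $e_k(a_k)+K(a_k,a_{k+1})$. Let $\Lambda(r)$ be the largest value. It is attained, since it is the eigenvalue of the product of the matrices $(e_k(a)+K(a,b))_{a,b}$ over one period, divided by that period.

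A junction gives the system
$$x_a=\ell_a(2),\quad y_a=\ell_a(1)-\ell_a(2),\quad p_a=-\sigma_a/2,\quad z_a=0,\tag{4}$$
where $r_k$ is the indicator of $w_k=1$. It is admissible because $\sigma_a\ge0$.

Write $\beta_a=x_a+y_a$. The *shifted system* has $\beta_a$ in place of $x_a$. It is again admissible, and its value at $r-1$ is the original value at $r$.

By (A1), for all $a,b$, equal or not,
$$p_a+p_b+\max(z_a,z_b)\le K(a,b)\le0.$$
We also need two shortcut inequalities:
$$K(a,b)+K(b,c)\le K(a,c)\quad\text{if }z_b\ge\min(z_a,z_c),\tag{5}$$
$$K(a,b)+K(b,c)+K(c,c')\le K(a,c')\quad\text{if }z_b<\min(z_a,z_c),\ z_{c'}\le z_c,\ c'\ne c.\tag{6}$$
For (5), assume $b\ne a,c$ and $z_a\le z_c$. The left side is $p_a+p_c+2p_b+z_b+\max(z_b,z_c)$, which is at most $p_a+p_c+z_c$ by (A1). The left side of (6) equals $p_a+z_a+p_{c'}+2K(b,c)$, which proves (6).

Call $k$ a *dip* of a chain if $z_{a_k}<\min(z_{a_{k-1}},z_{a_{k+1}})$. Two dips are never adjacent. A *run* is a maximal interval on which $r$ is constant.

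**Lemma 3.** *In an admissible system, every $r$ has an optimal chain, called normal, with the following properties.*

* **(N1)** *If $k$ is not a dip, then $e_k(a_k)\ge e_k(a_{k\pm1})$.*
* **(N2)** *If $k$ is a dip, then $y_{a_k}>y_{a_{k\pm1}}$ and $r_k>\min(r_{k-1},r_{k+1})$.*
* **(N3)** *If $r_k=r_{k+1}$ and neither index is a dip, then $a_k=a_{k+1}$.*
* **(N4)** *If $r_k=0$, then $y_{a_k}\le y_{a_{k\pm1}}$ and $z_{a_k}\ge z_{a_{k\pm1}}$.*

*Proof.* If $r$ is constant, a constant chain is optimal because $K\le0$. Otherwise, fix a period of an optimal chain that is a multiple of four periods of $r$. All changes below are repeated with this period.

Among optimal chains with this period, minimize first the number of switches $a_k\ne a_{k+1}$. Then minimize the sum $\Pi$, over these switches, of the distance from $k$ to the last index of its run.

*(N1).* By (5), replacing $a_k$ by a neighboring mode does not lower the switching weights. It therefore cannot raise the step weight.

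*(N2).* Let $(a,b,c)$ be the modes at $k-1,k,k+1$. If $y_a\ge y_b$, then (A3) gives
$$K(a,b)+e_k(b)+K(b,c)\le e_k(a)+p_a+p_c+z_c\le e_k(a)+K(a,c).$$
Replacing $b$ by $a$ would save a switch without loss. Hence $y_b>y_a$, and likewise $y_b>y_c$.

Next replace $(a,b,c)$ by $(a,a,b)$ or by $(b,c,c)$. By (5), neither move lowers the switching weights. Therefore
$$\begin{aligned}e_k(a)-e_k(c)+(r_{k+1}-r_k)(y_b-y_c)&\le0,\\ e_k(c)-e_k(a)+(r_{k-1}-r_k)(y_b-y_a)&\le0.\end{aligned}\tag{7}$$
Suppose $r_k\le\min(r_{k-1},r_{k+1})$. Adding the inequalities shows that both are equalities and that $r_{k-1}=r_k=r_{k+1}$. The first move then gives an optimal chain with fewer switches, or with as many switches and smaller $\Pi$. This is a contradiction.

*(N3).* By (N1) at both indices, $e_k(a_k)=e_k(a_{k+1})$. If the modes differed, replacing $a_{k+1}$ by $a_k$ would give the same contradiction.

*(N4).* The index $k$ is not a dip, by (N2). Let $a=a_k$, and let $c$ be the mode at a neighbor $k'$. If $k'$ is a dip, use (N2). If it is not and $r_{k'}=0$, use (N3). In the remaining case, (N1) gives $x_a\ge x_c$ and $x_c+r_{k'}y_c\ge x_a+r_{k'}y_a$. Thus $y_a\le y_c$, and $z_a\ge z_c$ by (A2). ∎

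### C. Reduction to two values

**Lemma 4.** *Let $r$ have mean $\mu$, in an admissible system. There is a periodic integer sequence $\tilde r$ with mean $\mu$ and $\Lambda(\tilde r)\le\Lambda(r)$ such that:*

*(a) if $\mu\ge1$, then $\tilde r_k\ge1$ for all $k$;*

*(b) if $0<\mu<1$, then $\tilde r_k\in\{0,1\}$ for all $k$.*

*Proof of (a).* Put $q_k=\max_{j\le k}\sum_{j<i\le k}(1-r_i)$. This sequence is finite and periodic, and $q_k=\max(0,q_{k-1}+1-r_k)$. Set $\tilde r_k=r_k+q_k-q_{k-1}$. Then $\tilde r_k\ge1$, with equality whenever $q_k>0$.

Take a normal chain for $\tilde r-1$ in the shifted system. In the original system, its value at $r$ minus its value at $\tilde r$ is the mean of $q_k(y_{a_{k+1}}-y_{a_k})$. Every term is nonnegative by (N4).

*Proof of (b).* Now put $q_k=\max_{j\le k}\sum_{j<i\le k}(r_i-1)$ and
$$\tilde r_k=r_k+q_{k-1}-q_k=\min(1,q_{k-1}+r_k).$$
If $\tilde r_k=0$, then $r_k=q_{k-1}=q_k=0$. Take a normal chain for $\tilde r$. We adapt it to $r$ without loss. Only modes inside runs of ones of $\tilde r$ will change, so these runs can be treated separately.

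Let $[i,j]$ be such a run, so that $q_{i-1}=q_j=0$. By (N2) and (N3), only $i$ and $j$ can be dips, and the indices of the run that are not dips share one mode. If the modes are kept, passing from $\tilde r$ to $r$ changes the weight of the run by
$$\sum_{k=i}^{j-1}q_k(y_{a_k}-y_{a_{k+1}}).$$
This is nonnegative unless $j$ is a dip and $q_{j-1}>0$. Consider that case. Then $j>i$ and $r_j=0$. Let $(a,b,c)$ be the modes at $j-1,j,j+1$.

*We first show that $x_c\ge x_a$.* We have $\beta_a\ge\beta_b$ by (N1), and $\beta_a\ge\beta_c$ by (7). The next run of zeros, $[j+1,j+n]$, has constant mode $c$. Let $c'$ be the mode at $j+n+1$.

* If $c'\ne c$, put $a$ on $[j,j+n]$. By (N4) and (6), the weight at $\tilde r$ gains at least $\beta_a-\beta_b+n(x_a-x_c)$.
* If $c'=c$, put $a$ on $[j,j+n]$ and $b$ at $j+n+1$. By (5), the gain is at least $\beta_a-\beta_c+n(x_a-x_c)$.

In both cases, optimality forces $x_c\ge x_a$.

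*We now adapt the normal chain.* Since $r_i\ge1$, there is a last index $l\in[i,j]$ with $r_l>0$. It satisfies $l<j$ and $q_{l-1}+r_l-1=j-l$. Put $b$ at $l$ and $c$ on $[l+1,j]$.

The succession of modes is unchanged, or it loses $a$, or it loses both $a$ and a dip at $i$. By (5) and (6), the switching weights do not decrease.

We have $y_{a_i}\ge\dots\ge y_{a_{j-1}}=y_a$ and $y_b>y_a$. Summation by parts shows that the new step weights at $r$ total at least
$$\sum_{k=i}^{l-1}\beta_{a_k}+\beta_b+(q_{l-1}+r_l-1)y_a+(j-l)x_c\ \ge\ \sum_{k=i}^{l-1}\beta_{a_k}+\beta_b+(j-l)\beta_a.$$
By (N1), $\beta_{a_k}\le\beta_a$ for $i\le k<j$. The right side is therefore at least the old total at $\tilde r$. ∎

### D. Change of variables

Put $\kappa=\max_b(\beta_b+2p_b)$. The *induced system* has the same modes, with
$$\begin{aligned}x'_a&=\max\{\beta_a,\ \kappa+2(p_a+z_a)\},& y'_a&=x_a,\\ z'_a&=\max\{\beta_a-z_a,\ \kappa\},& p'_a&=p_a+z_a-x'_a/2.\end{aligned}\tag{8}$$
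We denote its switching weights by $K'$ and its optimal value by $\Lambda'$.

**Lemma 5.** *The system induced by an admissible system is admissible. If $r$ takes values in $\{0,1\}$, has mean $\mu\in(0,1)$ and has gap sequence $r'$, then $\Lambda(r)=\mu\Lambda'(r')$.*

*Proof.* We check the three axioms.

*(A1).* We have $2(p'_b+z'_b)=2(p_b+z_b)-x'_b+2z'_b$. If $z'_b=\kappa$, this is at most $\kappa$ by the definition of $x'_b$. Otherwise it is at most $\beta_b+2p_b\le\kappa$. Since $\kappa\le z'_a$, (A1) holds.

*(A2).* Suppose $x'_a\ge x'_b$, $x_a\le x_b$ and $z'_a<z'_b$. Then $z'_b=\beta_b-z_b>\kappa$, so
$$x'_a\ge\beta_b>\kappa+z_b\ge\kappa+2(p_a+z_a).$$
Hence $\beta_a=x'_a\ge\beta_b$, and so $y_a\ge y_b$. The original (A2) gives $z_b\ge z_a$. Thus $z'_a\ge\beta_a-z_a\ge z'_b$, a contradiction.

*(A3).* If $z'_a>z'_b$, then $z'_a=\beta_a-z_a$. Therefore
$$x'_b+2p'_b+z'_a=2(p_b+z_b)+\beta_a-z_a\le\beta_a\le x'_a.$$

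For the identity, put $J(a,a)=0$ and $J(a,b)=p_a+z_a+p_b$ for $a\ne b$. Then $J(a,b)\le K(a,b)$, with equality if $z_a\ge z_b$. By (A1),
$$J(c,b)+J(c,b')\le K(b,b'),\tag{9}$$
with equality when $c$ is whichever of $b,b'$ has the larger $z$. Separating the cases $b=a$, $b=c$ and $b\notin\{a,c\}$, and using $2p_b+z_b\le0$, gives
$$\max_b\{J(a,b)+\beta_b+J(c,b)\}=\tfrac12(x'_a+x'_c)+K'(a,c).$$
Hence a chain $(c_j)$ for $r'$ in the induced system has total weight
$$\sum_j\Big(r'_jx_{c_j}+\max_b\{J(c_j,b)+\beta_b+J(c_{j+1},b)\}\Big).\tag{10}$$

Give mode $c_j$ to the zeros in the $j$th gap of $r$, and give a maximizing $b$ to the following one. The resulting chain weighs at least (10). For nonempty gaps this follows from $J\le K$, and for empty gaps from (9).

Conversely, take a normal chain for $r$. It is constant on each nonempty gap; call its mode $c_j$. By (N4), $J=K$ at both ends of the gap. For an empty gap, choose $c_j$ to give equality in (9). Then (10) is at least the weight of the normal chain. There are $\mu$ gaps per index, so the identity follows. ∎

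## V. Analytical derivation of the capacity

**Theorem 1.** *In an admissible system, the balanced sequence minimizes $\Lambda$ among all periodic sequences of nonnegative integers with a given mean.*

*Proof.* We use induction on the denominator of the mean $\mu$, for all admissible systems at once.

While $\mu\ge1$, apply Lemma 4(a), subtract 1 and shift the system. This reduces the claim to $\mu<1$, with the same denominator. If $\mu=0$, there is only one sequence.

Otherwise, Lemma 4(b) reduces the claim to sequences in $\{0,1\}$. Lemma 5 then reduces it to their gap sequences, in the induced system. Their mean $1/\mu-1$ has a smaller denominator, and the balanced sequence has a balanced gap sequence. ∎

By (4), this applies to any number of modes, any real letter weights and any nonnegative costs.

For a merge or a divergence and integers $P_1,P_2\ge0$, define
$$H(P_1,P_2)=(P_1+P_2)\,\Lambda(r),$$
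where the system is (4) and $r$ is balanced with mean $P_1/(P_1+P_2)$. Set $H(0,0)=0$ and $\bar\sigma=\max_a\sigma_a$.

**Theorem 2.** *The function $H$ extends to a continuous, convex, nondecreasing and positively homogeneous function on $\mathbb R_+^2$. Moreover:*

*(a) In any schedule (3), if $P_1$ and $P_2$ passages of the two branches lie strictly between passages $k<l$, then $\tau_l-\tau_k\ge H(P_1,P_2)-\bar\sigma$.*

*(b) Let $f_1,f_2>0$ satisfy $H(f_1,f_2)\le1$, and put $h=1/(f_1+f_2)$. Every balanced order in which branch 1 has share $f_1h$ admits a schedule with $0\le\tau_k-kh\le8h$ for all $k$.*

*(c) For positive integers $P_1,P_2$, the value $H(P_1,P_2)$ can be computed in $O((n_0+n_1+n_2)\log(P_1+P_2))$ arithmetic operations.*

*In particular, positive frequencies are attained by some schedule if and only if $H(f_1,f_2)\le1$, and they are then attained with a balanced order.*

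*Proof.* We also consider *open chains* on finite words. Their weight is the sum of their letter weights and internal switching weights. Closing an open chain costs at most $\bar\sigma$.

Form a period by concatenating $N$ periods of one balanced word and $N$ periods of another. Theorem 1, with $N\to\infty$, shows that $H$ is subadditive. Deleting a letter from a period cannot raise the optimal weight, since $\ell_a\ge0$. Theorem 1 then shows that $H$ is nondecreasing. Being also homogeneous, $H$ is Lipschitz on rational vectors and extends as claimed.

*(a)* Let $X=w_{k+1}\cdots w_{l-1}$, which we may assume nonempty. By Theorem 1, an optimal chain on the repetition of $X$ has weight at least $H(P_1,P_2)$ per copy of $X$. Since $K\le0$, its restriction to some copy is an open chain of at least that weight. Thus $G(X)\ge H(P_1,P_2)-\bar\sigma$. Lemma 2 gives $\tau_l-\tau_k\ge\theta_{l-1}-\theta_k\ge G(X)$.

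*(b)* Let $w$ be the order. By symmetry, assume $\alpha=f_1h\le1/2$. We prove that every factor $X$ of $w$ satisfies
$$G(X)\le h(|X|+7).\tag{11}$$
Then $\theta_l=\sup_{k\le l}\{kh+G(w_{k+1}\cdots w_l)\}$ is a potential with $0\le\theta_l-lh\le7h$. Lemma 2 and a translation by $h$ give (b).

*Good pieces.* We allow a factor to start or end at the midpoint of a letter. A half letter has half the length and half the weight. Put $\delta(Y)=(1-\alpha)|Y|_1-\alpha|Y|_2$.

Call $Y$ *good* if the repetition of $YY^R$ is a balanced word. An open chain on $Y$, followed by its reversal, closes with no added switch. If $Y$ is good, the weight of this open chain is therefore at most
$$H(|Y|_1,|Y|_2)\le\max\Big(\frac{|Y|_1}{f_1},\frac{|Y|_2}{f_2}\Big)\le h|Y|+\frac h\alpha|\delta(Y)|.\tag{12}$$

*Decomposition.* We claim that a factor between the midpoints of two letters 1 splits into good pieces with $\sum|\delta|\le3\alpha$.

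The blocks of level 0 are the letters. Suppose that $w$ is a balanced word in two palindromic blocks $A,B$ of level $j$, with $A$ no more frequent than $B$. At level 0, take $A=1$. Write $A=CC^R$ and cut $w$ at the midpoints of the blocks $A$. The blocks of level $j+1$ are the palindromes $C^RB^iC$, for one value or two consecutive values of $i$.

By Section II, $w$ is balanced in the new blocks. By the same facts, every periodic balanced word in the blocks of one level is balanced in the letters.

Put $\Delta_j=|\delta(A)|+|\delta(B)|$. Since $\delta$ has mean zero along $w$, the numbers $\delta(A)$ and $\delta(B)$ have opposite signs. The mean number of blocks $B$ between two blocks $A$ is $\nu=|\delta(A)/\delta(B)|\ge1$. As long as two block types occur, $\Delta_{j+1}=|\delta(B)|\le\Delta_j/2$, and $\Delta_1=\alpha$.

A factor made of blocks of level $j$ is either $B^i$ or
$$(B^iC)\,(\text{blocks of level }j+1)\,(C^RB^{i'}),$$
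with $i,i'\le\nu+1$. The pieces $B^i$, $B^iC$ and $C^RB^{i'}$ are good, since the repetitions of $B$ and of $AB^{2i}$ are balanced.

In the first case, $|\delta|\le\Delta_j$. In the second, each outer piece has $|\delta|\le|\delta(A)|/2+|\delta(B)|$. So level $j$ contributes at most $3\Delta_j/2$. We continue with the middle factor, which has fewer blocks. If a level has only one block type, the remaining factor is good and has $\delta=0$. Summing over $j\ge1$ proves the claim.

*End of the proof of (11).* Take an optimal factorization for $G(X)$, with adjacent modes distinct. Charge half of each cost $\sigma_a$ at each end of its piece. By (12), the claim and $K\le0$, the portion between the midpoints of the first and last letters 1 exceeds $h$ times its length by at most $3h$.

Constant chains give $f_1\ell_a(1)+f_2\ell_a(2)\le1$ for every mode. Hence
$$f_u\bar\omega_u\le1\quad(u=0,1,2),\qquad\ell_a(2)\le\frac h{1-\alpha},\qquad\ell_a(1)-\sigma_a\le h.\tag{13}$$
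The outer halves of the first and last letters 1, each taken with the outer half cost of its piece, therefore add no excess.

Each outer run of letters 2 has length at most $\lceil\nu\rceil\le2\nu$, where $\nu=(1-\alpha)/\alpha$. Each of its letters adds an excess of at most $h/\nu$. These runs add at most $4h$ in total, which also covers the case where $X$ has no letter 1. This proves (11).

*(c)* Start from (4), with $N=P_1+P_2$ and $E=P_1$, and repeat the following steps.

1. Replace each $x_a$ by $x_a+\lfloor E/N\rfloor y_a$, and replace $E$ by $E\bmod N$.
2. If $E=0$, return $N\max_ax_a$.
3. Apply (8) and replace $(N,E)$ by $(E,N-E)$.

By Lemma 5, $N$ times the value of the balanced sequence with mean $E/N$ is invariant. The integers follow Euclid's algorithm, and each round is linear in the number of modes. ∎

As an example, suppose that each part has its largest $\omega$ next to the junction, with $(\bar\omega_0,\bar\omega_1,\bar\omega_2)=(90,250,120)$ seconds. The table compares $H$ with the bottleneck bound $\max\{(P_1+P_2)\bar\omega_0,\ P_1\bar\omega_1,\ P_2\bar\omega_2\}$.

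| $(P_1,P_2)$ | Balanced order | Bottleneck bound (s) | $H$ (s) | Trains per hour |
|---|---|---|---|---|
| $(1,1)$ | 12 | 250 | 250 | 28.8 |
| $(2,3)$ | 12122 | 500 | 550 | 32.7 |
| $(1,2)$ | 122 | 270 | 300 | 36.0 |

With shares $1:2$, the three tracks taken separately would allow 40 trains per hour. By Theorem 2, no passing order sustains more than 36.

We now return to the closed line. Let $H^{\rm div}$ and $H^{\rm mer}$ be the functions of its divergence and its merge.

**Theorem 3.** *Let $f_1,f_2>0$, $f_0=f_1+f_2$ and $h=1/f_0$.*

*(a) If a timetable with $m$ trains and arbitrary passing orders has these frequencies, then*
$$\max\{H^{\rm div}(f_1,f_2),\ H^{\rm mer}(f_1,f_2)\}\le1,\tag{14}$$
*and there are real numbers $m_0,m_1,m_2$ with sum $m$ such that*
$$f_uT_u\le m_u\le n_u-f_uS_u.$$

*(b) Suppose that (14) holds and that integers $m_0,m_1,m_2$ satisfy*
$$f_u(T_u+9h)\le m_u\le n_u-f_u(S_u+9h).$$
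*Then there is a timetable with these frequencies and $m_0+m_1+m_2$ trains whose two passing orders are balanced.*

*Proof.* *(a)* Theorem 2(a) gives (14). By (1), every train that entered part $u$ during the last $T_u$ time units is still on it. Also, $d_{u,0}(i+n_u)\ge d_{u,n_u}(i)+S_u$. So the number of trains on the part is at most $n_u$ minus the number of exits during the last $S_u$ time units. Average both bounds over time, and let $(m_u)$ be a limit point of the average train counts.

*(b)* Use one balanced word at both nodes, with the schedules of Theorem 2(b). Let $k_u(i)$ be the position of its $i$th letter $u$, and put $k_0(i)=i$. By Section II, the numbers $\tau_{k_u(i)}-i/f_u$ lie in an interval of length $9h$, which is the same at both nodes.

Let train $i$ enter part $u$ at passage $k_u(i)$ of its entry node, and leave at passage $k_u(i+m_u)$ of its exit node. The left sides of (2) are at least
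$$(k+m_u)/f_u-9h\qquad\text{and}\qquad(n_u+k-m_u)/f_u-9h.$$
The assumptions and (13) give (2), so Lemma 1 supplies all the inner departure times.

The number of trains on part $u$ is $m_u$ plus its passage counter at the entry node minus its passage counter at the exit node. Since both nodes use the same word, these counters cancel in the sum over $u$. ∎

**Corollary 1.** *Let a timetable with $m$ trains have positive frequencies $(f_1,f_2)$.*

*(a) Suppose that $\sum_j(1-\omega_{u,j}/\bar\omega_u)\ge19$ on each part. Then balanced orders attain the same frequencies with at most $m+20$ trains. On such a line, (14) describes exactly the positive frequencies attainable with some fleet.*

*(b) On any line with $n=\min_un_u>19$, balanced orders attain the frequencies $(1-19/n)(f_1,f_2)$ with at most $m+20$ trains.*

*Proof.* The target frequencies satisfy $n_u-f_u(T_u+S_u)\ge19$. In (a), this follows from (13), for any frequencies satisfying (14). In (b), it follows from Theorem 3(a) after scaling.

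Since $f_uh\le1$, each interval in Theorem 3(b) has length at least 1. Take its least integer. As $\sum_uf_uh=2$, the resulting fleet is smaller than $\sum_uf_uT_u+21\le m+21$. ∎

## VI. Conclusion and future work

In the deterministic block model with two branches, an optimal order at a merge or a divergence can be chosen from the service shares alone. The travel and separation times determine the capacity, through the recursion (8), but they never make an irregular order better than a balanced one.

For the closed line, the result has a margin whose constants we have not optimized. We do not determine the best order for fleets within that margin, which can be significant on short lines. Random dwell times, extra time for moving the points, and junctions with three or more branches are not covered by the proof and are natural next questions.
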